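\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assp}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\AR}{\forall\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\MB}{MB}
\DeclareMathOperator{\cov}{cov}
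\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ch}{ch}

\title{Support-Constrained Decomposition of the Inverse Covariance Matrix Is $\ER$-Complete Arbitrarily Close to Sparse Equal-Variance DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ICID method of \citet{dong} learns a linear causal model on $d$ variables by solving $\Theta=(I-B)D(I-B)^{\T}$, where $B$ is supported on the inverse covariance matrix $\Theta$ but may have cycles. Its guarantees concern exact inputs. We show that arbitrarily small input errors can make this equation as hard as any system of real polynomial equations.

Let $\Theta$ come from a directed acyclic graph (DAG) with unit noise variances, and let $D=\lambda I$. There is no solution for $\lambda>1$, and the true DAG is the only solution for $\lambda=1$. For every fixed rational $0<\lambda<1$, we prove that solvability is $\ER$-complete, even for triangle-free DAGs with three layers, bounded Markov blankets and weights of magnitude between $1/2$ and $2$. On the same class it is NP-hard to distinguish a least Frobenius residual of zero from one of at least $c(1-\lambda)\sqrt d$, and this gap is optimal up to the constant. Sampling noise alone also makes the least residual hard to approximate, for ICID's choice of $D$ and any polynomial number $n\ge d^2$ of Gaussian samples, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. When $D$ is free, solvability is $\ER$-complete once any fixed rational $\delta>0$ is added to some diagonal entries of $\Theta$, for a similar class of DAGs of bounded depth. These are worst-case results about the decomposition. The DAG itself remains easy to recover by other methods.
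\end{abstract}

\section{Introduction}

Much recent work on causal discovery replaces the search over directed acyclic graphs (DAGs) by continuous optimization over real matrices \citep{notears,golem}. For a linear structural equation model (SEM), a natural starting point is the identity
\begin{equation}\label{eq:dec}
\Theta=(I-B)D(I-B)^{\T},
\end{equation}
which links the inverse covariance matrix $\Theta$ to the edge weights $B$ and to the diagonal matrix $D$ of inverse noise variances.

The ICID method of \citet{dong} treats \eqref{eq:dec} as a constraint. It drops acyclicity, allows $B_{ij}\neq0$ only where $\Theta_{ij}\neq0$, and minimizes the $\ell_1$ norm of $B$ by an augmented Lagrangian method. Its authors prove that the constraints are feasible when $\Theta$ has chordal support, or is the exact inverse covariance of a DAG without cancellations. They also prove that the true DAG is the only acyclic solution when $D$ is exact. In practice $\Theta$ is estimated, and $D$ is either misspecified or set to $(\min_j\Theta_{jj})I$. This paper asks whether the decomposition stays tractable in some neighborhood of the exact inputs. Unless $\mathrm P=\ER$, it does not.

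\paragraph{Related work.}
A DAG with equal or known noise variances is identifiable among DAGs \citep{peters,loh}, and it can be computed in polynomial time by removing one sink or source at a time \citep{gh,chen}. Factoring $\Theta$ without an acyclicity constraint was also proposed by \citet{varando}. \citet{ghassami} describe the rotations that relate different factors. For cyclic models with equal variances, \citet{hutter} show generic non-identifiability when the graph is unrestricted, and \citet{dhw} give conditions under which two simple graphs are generically distinguishable. \citet{jin} show that an $\ell_1$ penalty can select the wrong DAG. These works do not address the complexity of solving \eqref{eq:dec} with cycles.

The classical lower bounds concern the choice of an ordering. Minimizing Cholesky fill is NP-hard \citep{yannakakis}, and so is large-sample learning of discrete Bayesian networks \citep{chm}. Hardness for the theory of the reals is known for parameter identification in SEMs with correlated errors \citep{dorfler}, and for low-rank-plus-diagonal decomposition \citep{tuncel}. To our knowledge, no such result was known for square factors with a prescribed support, that is, for cyclic SEMs with independent errors.

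\paragraph{Contributions.}
Our instances come from DAGs with unit noise variances, a triangle-free skeleton, bounded Markov blankets and bounded depth. They satisfy the no-cancellation assumption used by \citet{dong}, and their weights lie in the range used in that paper's experiments. We prove the following.
\begin{itemize}
\item With $\Theta$ exact and $D=\lambda I$, feasibility is trivial for $\lambda\ge1$ and $\ER$-complete for every fixed rational $\lambda\in(0,1)$. Deciding whether the DAG is the only support-constrained solution with equal variances is $\AR$-complete (Theorem~\ref{thm:lambda}).
\item With $D$ free, feasibility is $\ER$-complete under an arbitrarily small perturbation of the diagonal of $\Theta$ (Theorem~\ref{thm:free}).
\item For fixed rational $\lambda\in(0,1)$, it is NP-hard to distinguish exact feasibility from a least residual that is a constant fraction of the residual of the true DAG (Theorem~\ref{thm:gap}).
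\item The error need not be adversarial. If $\Theta$ and $D$ are estimated as in ICID from polynomially many, but at least $d^2$, Gaussian samples, then approximating the least residual within a factor $c\sqrt{\log d}$ in polynomial time would give $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:samples}).
\end{itemize}

The proofs share one mechanism. If the noise variance of a sink is overstated, its residual must take the missing variance from a linear combination of its parents. Residuals are uncorrelated, so different sinks must take orthogonal combinations. This requirement does not depend on the size of the error, and it can encode polynomial equations.

\section{Background}

\subsection{Definitions and notation}

A matrix $B\in\R^{d\times d}$ has an edge $i\to j$ when $B_{ij}\neq0$. We call $B$ a DAG if this graph is acyclic. Its \emph{depth} is the largest number of edges on a directed path, and $\ch(i)$ is the set of children of $i$. For $\Theta\succ0$, the \emph{Markov blanket} of $i$ is $\MB(i)=\{j\neq i:\Theta_{ij}\neq0\}$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $e_i$ for the coordinate vectors. Without subscripts, $c$ and $C$ are positive absolute constants that may change from line to line.

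The class $\ER$ consists of the problems that reduce in polynomial time to the solvability over $\R$ of polynomial equations and inequalities with integer coefficients \citep{schaefer}. It lies between NP and PSPACE, and $\AR$ is the class of complements. We use two known results.
\begin{itemize}
\item \emph{ETR-INV} \citep{aam}. It is $\ER$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with every variable in $[1/2,2]$.
\item \emph{Gap-3SAT-5} \citep{feige}. Consider formulas with three literals per clause and five occurrences per variable. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses. We call the latter \emph{far from satisfiable}.
\end{itemize}

\subsection{Structural equation models}

A linear SEM is $X=B^{\T}X+\epsilon$, where $\diag(B)=0$, $I-B$ is invertible and $\cov(\epsilon)=D^{-1}$ is diagonal. Its inverse covariance matrix is $\varphi(B,D):=(I-B)D(I-B)^{\T}$. For a DAG, $\MB(i)$ is contained in the set of parents, children and co-parents of $i$. The following condition makes the two sets equal.

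\begin{assp}[\citealp{loh}]\label{assp}
The entry $\Theta_{ij}$ is nonzero whenever $i$ and $j$ are adjacent in the DAG or have a common child.
\end{assp}

\begin{definition}[\citealp{dong}]
Let $E_\Theta$ be the space of matrices $B$ with $B_{ij}=0$ unless $i\in\MB(j)$. The set of \emph{support-constrained decompositions} of $\Theta$ is
\[
\cS(\Theta)=\{(B,D): B\in E_\Theta,\ D\succ0\text{ diagonal},\ \varphi(B,D)=\Theta\}.
\]
\end{definition}

For the equal-variance case we also write
\[
\cS_\lambda(\Theta)=\{B:(B,\lambda I)\in\cS(\Theta)\},\qquad
r(\Theta,\lambda)=\min_{B\in E_\Theta}\fro{\Theta-\varphi(B,\lambda I)}.
\]

It is convenient to argue with random variables. Let $X$ be centered Gaussian with covariance $\Sigma=\Theta^{-1}$, and use covariance as the inner product. Let $\cL(T)$ be the linear span of $\{X_t:t\in T\}$. The \emph{residual variables} of $B$ are $\xi_i=X_i-\sum_kB_{ki}X_k$. Since $\cov(\xi)=(I-B)^{\T}\Sigma(I-B)$,
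\begin{equation}\label{eq:resid}
\varphi(B,D)=\Theta\quad\Longleftrightarrow\quad\cov(\xi)=D^{-1}.
\end{equation}
Thus an element of $\cS(\Theta)$ is the same as a family of pairwise orthogonal variables $\xi_i\in X_i+\cL(\MB(i))$.

\section{Complexity of the support-constrained decomposition}\label{sec:main}

The constructions are described in Section~\ref{sec:inst}, and the proofs are in Appendix~\ref{app}.

\subsection{Decomposition from exact inputs}

We first record how simple the exact case is.

\begin{proposition}\label{prop:exact}
Let $B^\star$ be a DAG and let $D\succeq D^\star\succ0$ be diagonal. If $\diag(B)=0$ and $\varphi(B,D)=\varphi(B^\star,D^\star)$, then $B=B^\star$ and $D=D^\star$.
\end{proposition}

The proof is the sink elimination of \citet{gh}, applied to a competitor that may have cycles. It shows that Theorem~6 of \citet{dong} holds without requiring $B$ to be acyclic. With the true $D$ there is only one solution, so the sparsity objective has nothing to select.

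The lower bounds use the following classes.

\begin{definition}
Fix a sufficiently large absolute constant $k_0$. The class $\cG_h$ consists of the matrices $\Theta=\varphi(B^\star,I)$ such that
\begin{enumerate}
\item[(i)] $B^\star$ is a DAG of depth at most $h$ whose skeleton has no triangle;
\item[(ii)] its nonzero weights belong to $\{\pm\frac12,\pm1,\pm2\}$;
\item[(iii)] Assumption~\ref{assp} holds, and every Markov blanket has at most $k_0$ nodes.
\end{enumerate}
\end{definition}

Here $\|B^\star\|\le2k_0$ and $(I-B^\star)^{-1}=\sum_{l\le h}(B^\star)^l$. For fixed $h$, both $\|\Theta\|$ and $\|\Theta^{-1}\|$ are therefore bounded independently of $d$.

\subsection{Decomposition from perturbed inputs}

Our first result keeps $\Theta$ exact and misspecifies the common noise variance.

\begin{theorem}\label{thm:lambda}
For every $\Theta=\varphi(B^\star,I)\in\cG_2$ we have $\cS_\lambda(\Theta)=\emptyset$ for $\lambda>1$, and $\cS_1(\Theta)=\{B^\star\}$. On inputs $\Theta\in\cG_2$:
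\begin{enumerate}
\item[(a)] for every fixed rational $\lambda\in(0,1)$, deciding whether $\cS_\lambda(\Theta)\neq\emptyset$ is $\ER$-complete;
\item[(b)] deciding whether $(B^\star,I)$ is the only pair in $\cS(\Theta)$ whose $D$ is a multiple of $I$ is $\AR$-complete.
\end{enumerate}
\end{theorem}

The reduction does not depend on $\lambda$. In a no-instance, the DAG is the only support-constrained model with equal variances. In a yes-instance, it lies on a whole line of such models, all with the same covariance.

Part (a) applies to the rule $D=(\min_j\Theta_{jj})I$ in Algorithm~1 of \citet{dong}. Add an isolated node, and report its diagonal entry as $\lambda$ instead of $1$. This single error makes the rule return $\lambda I$.

One might hope to avoid the difficulty by leaving $D$ free. Proposition~5 of \citet{dong} then guarantees feasibility for every exact input that satisfies Assumption~\ref{assp}. That guarantee does not survive small errors, even when the support is correct.

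\begin{theorem}\label{thm:free}
Fix a rational $\delta>0$. Given $\Theta\in\cG_8$ and a set $S$ of sinks of its DAG, it is $\ER$-complete to decide whether
\[
\cS\Big(\Theta+\delta\sum_{s\in S}e_se_s^{\T}\Big)\neq\emptyset .
\]
\end{theorem}

Both theorems concern feasibility, so they apply equally to the $\ell_0$, $\ell_1$ and skewness-regularized objectives of ICID.

\subsection{Approximate decomposition and sampled inputs}

A numerical solver only tries to make the residual small. The true DAG gives
\begin{equation}\label{eq:trivial}
r(\Theta,\lambda)\le(1-\lambda)\fro{\Theta}\le C(1-\lambda)\sqrt d
\qquad(\Theta\in\cG_2,\ 0<\lambda<1).
\end{equation}
Improving on this by more than a certain constant factor is NP-hard, even when an exact solution exists.

\begin{theorem}\label{thm:gap}
There is a polynomial-time map from Gap-3SAT-5 formulas to matrices $\Theta\in\cG_2$, with $d$ of the order of the number of clauses, such that for all $\lambda\in(0,1)$:
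\begin{enumerate}
\item[(a)] if the formula is satisfiable, then $r(\Theta,\lambda)=0$;
\item[(b)] if it is far from satisfiable, then $r(\Theta,\lambda)\ge c(1-\lambda)\sqrt d$.
\end{enumerate}
\end{theorem}

The gap does not rely on exact values of the weights. If $\Theta'$ has the same support as $\Theta$, then
\begin{equation}\label{eq:lip}
|r(\Theta',\lambda)-r(\Theta,\lambda)|\le\fro{\Theta'-\Theta}.
\end{equation}
So a gap remains after each nonzero weight is moved by at most $c(1-\lambda)$, and almost every such perturbation gives a faithful distribution.

The theorem also covers the first primal step of the augmented Lagrangian method, where the multipliers are zero.

\begin{corollary}\label{cor:alm}
There is $c>0$ with the following property. For fixed rationals $\lambda\in[\frac12,1)$ and $\rho$ with $c\rho(1-\lambda)^2\ge1$, it is NP-hard on $\cG_2$ to approximate
\[
\min_{B\in E_\Theta}\ \sum_{i,j}|B_{ij}|+\frac\rho2\fro{\Theta-\varphi(B,\lambda I)}^2
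\]
within a factor $c\rho(1-\lambda)^2$.
\end{corollary}

Finally, suppose that the only error is statistical. Draw $n$ independent samples from $\mathcal N(0,\Theta^{-1})$, with $\Theta\in\cG_2$. Following Algorithms~4 and~1 of \citet{dong}, obtain $\widehat\Theta$ by inverting the empirical covariance and thresholding the off-diagonal entries, and put $\hat\lambda=\min_j\widehat\Theta_{jj}$. We use the threshold $1/8$ and take the mean to be known.

\begin{theorem}\label{thm:samples}
Let $\Theta$ be an instance from Theorem~\ref{thm:gap} with $d$ sufficiently large, and let $n\ge d^2$. With probability at least $0.9$,
\begin{align*}
r(\widehat\Theta,\hat\lambda)&\le C\sqrt{d/n}&&\text{if the formula is satisfiable,}\\
r(\widehat\Theta,\hat\lambda)&\ge c\sqrt{(d\log d)/n}&&\text{if it is far from satisfiable.}
\end{align*}
Consequently there is $c'>0$ such that the following holds for every polynomial $n=n(d)\ge d^2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. No randomized polynomial-time algorithm returns, for every $\Theta\in\cG_2$ and with probability at least $0.9$, a matrix $B\in E_{\widehat\Theta}$ with
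\[
\fro{\widehat\Theta-\varphi(B,\hat\lambda I)}\le c'\sqrt{\log d}\;r(\widehat\Theta,\hat\lambda).
\]
In this last statement, $d$ is large and the observations are recorded to precision $n^{-2}$.
\end{theorem}

The cause is that $\hat\lambda$ is a minimum over many sinks. Its error is larger than that of a typical entry of $\widehat\Theta$ by a factor of order at least $\sqrt{\log d}$, and it falls on the hard side of $1$.

\section{Construction of the hard instances}\label{sec:inst}

\subsection{Bilinear systems and frames}

A \emph{bilinear system} $F$ has a simple graph of maximum degree three on a set of indices. Each index $j$ carries an unknown vector $u_j$ of dimension at most three. Each edge $\{j,k\}$ carries one bilinear form $f_{jk}(u_j,u_k)$, with at most four monomials and with coefficients in $\{\pm1,\pm2\}$. The system is \emph{solvable} if all the forms vanish for some choice of nonzero real vectors $u_j$. NP-hardness of related bilinear problems appears in \citet{hillar}. We need the following sparse version.

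\begin{lemma}\label{lem:bil}
Solvability of bilinear systems is $\ER$-hard.
\end{lemma}

The \emph{base model} of $F$ is a two-layer DAG with unit noise variances. It has a node $v_{ja}$ for each coordinate $u_{ja}$. For each monomial $m=\mu\,u_{ja}u_{kb}$, with $j<k$, it has a further node $y_m$ and a source $h_m$, with weighted edges
\[
h_m\xrightarrow{\ 1\ }v_{ja},\qquad h_m\xrightarrow{\ \mu\ }v_{kb},\qquad h_m\xrightarrow{-1}y_m .
\]
The nodes $v_{ja}$ and $y_m$ form the \emph{second layer}. Let $\cT$ consist of the singletons $\{h_m\}$ and the sets
\[
T_j=\{v_{ja}:\text{all }a\}\cup\{y_m:m\text{ involves }u_j\}.
\]
A \emph{frame} is an orthonormal family of variables $x_T\in\cL(T)$, one for each $T\in\cT$. Write $x_T=\sum_{t\in T}c_T(t)X_t$, and put $c_T(t)=0$ for $t\notin T$. The frame is \emph{flat} if also $x_T=\sum_{t\in T}c_T(t)\epsilon_t$ for every $T$.

\begin{lemma}\label{lem:frame}
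Every frame is flat, and a frame exists if and only if $F$ is solvable.
\end{lemma}

We now attach to each $T$ a small \emph{cell}, which must take a nonzero variable from $\cL(T)$ as soon as the input is perturbed. All new nodes have unit noise variance.

\subsection{Cells for a misspecified variance}\label{ssec:cell1}

Let
\[
W=\frac12\begin{pmatrix}4&1&1\\1&4&1\\1&1&4\end{pmatrix},\qquad
R=\frac13\begin{pmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{pmatrix}.
\]
The matrix $R$ is orthogonal, and
\begin{equation}\label{eq:WR}
\sum_bR_{ab}W_{ab}=0\qquad(a=1,2,3).
\end{equation}
A \emph{short cell} on a node set $T$ has two new sources $p_2,p_3$ and three new sinks $s_1,s_2,s_3$, with
\[
X_{s_b}=W_{1b}\sum_{t\in T}X_t+W_{2b}X_{p_2}+W_{3b}X_{p_3}+\epsilon_{s_b}.
\]

Take two disjoint copies of the base model, and let a bar denote the exchange of the copies. Form the \emph{link sets}
\begin{align*}
&T_j\cup\bar T_j\cup\{o\}&&\text{for each index }j,\\
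&\ch(h)\cup\{\bar h,o\}&&\text{for each node }h=h_m\text{ of either copy}.
\end{align*}
Here $\ch(h)$ refers to the base model, and each link set has its own new source $o$. Attach a short cell to each set of $\cT$ in each copy, and to each link set. Call the resulting inverse covariance matrix $\Theta_F$. The cells on link sets serve only to enlarge Markov blankets.

\subsection{Cells for a perturbed diagonal}\label{ssec:cell2}

A \emph{long cell} on $T$ has a set $Z$ of eleven new nodes. They are joined by four directed paths with all weights equal to $1$:
\begin{align*}
&z_0\to z_1\to z_2\to z_3,&&z_3\to z_4\to z_5\to z_6,\\
&z_0\to z_1'\to z_2'\to z_3,&&z_3\to z_4'\to z_5'\to z_6.
\end{align*}
In addition, every $t\in T$ has an edge of weight $w_z$ to each $z\in Z$ with $w_z\neq0$:
\[
\begin{array}{c|ccccccc}
z&z_0&z_1,z_1'&z_2,z_2'&z_3&z_4,z_4'&z_5,z_5'&z_6\\\hline
w_z&1&0&-1&0&1&0&-2\\
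\theta_z&1&1&0&0&1&1&0
\end{array}
\]
The last row gives the total effect of $t$ on $z$. It equals $w_z$ plus the sum of $\theta$ over the parents of $z$ in $Z$.

Attach a long cell to each $T\in\cT$ in a single copy of the base model. Call the resulting inverse covariance matrix $\Theta'_F$, and let $S$ consist of the nodes $z_6$ of all cells.

\begin{lemma}\label{lem:class}
We have $\Theta_F\in\cG_2$ and $\Theta_F'\in\cG_8$. Both are computable in polynomial time, and their dimensions are of the order of the number of indices of $F$.
\end{lemma}

\section{Discussion}

The closest earlier result is that of \citet{dorfler}. They show that it is $\AR$-hard to decide whether a covariance matrix determines the parameters of a given mixed graph, in which bidirected edges represent correlated errors. Theorem~\ref{thm:lambda}(b) obtains the same hardness with independent errors of equal variance, bounded degree and bounded condition number. Here the competing models have feedback, and the permitted edges are read from $\Theta$. In the decompositions of \citet{tuncel}, the difficulty comes from a rank bound, whereas our factors are square and invertible. Theorem~\ref{thm:free} also implies that testing whether a covariance matrix belongs to the model of a given directed graph is $\ER$-complete for bounded degree. To see this, direct each edge of the support both ways.

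The hardness needs both design choices of ICID. If acyclicity is restored, a decomposition is determined by an ordering through a rational $LDL^{\T}$ factorization, so feasibility is in NP. Unless $\mathrm{NP}=\ER$, the continuous relaxation is therefore strictly harder than the combinatorial problem that it relaxes.

If instead the support constraint is removed, every sufficiently large instance $\Theta_F$ becomes feasible for all $\lambda\in(0,1)$. Its dimension is even and its degrees are bounded, so by Dirac's theorem its nodes can be split into nonadjacent pairs $\{i,i'\}$. With $\tau^2=1/\lambda-1$, the variables $\xi_i=\epsilon_i+\tau\epsilon_{i'}$ and $\xi_{i'}=\epsilon_{i'}-\tau\epsilon_i$ satisfy \eqref{eq:resid}, and each $\xi_i$ has coefficient one on $X_i$.

The bounds are tight in three senses. The transition occurs exactly at $\lambda=1$. The gap in Theorem~\ref{thm:gap} matches \eqref{eq:trivial}. Finally, for fixed rational $\lambda\in(0,1)$, feasibility on $\cG_2$ is one quartic equation in $O(d)$ unknowns, which can be decided in time $2^{O(d)}$ \citep{renegar}. The reduction from 3SAT in Appendix~\ref{app:gap} has linear size, so time $2^{o(d)}$ would contradict the exponential time hypothesis \citep{ipz}.

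None of this says that the DAG is hard to learn. Sink elimination recovers it from $\Theta$ without knowing the common variance \citep{gh}. Nor does it contradict the good behavior of ICID reported on random graphs. It rules out, under standard complexity assumptions, a polynomial-time worst-case guarantee for solving the ICID program, even on sparse and well-conditioned inputs.

\section{Conclusion and perspectives}

The support-constrained decomposition of a DAG's inverse covariance is elementary when its inputs are exact. It is $\ER$-complete, in the worst case, after an arbitrarily small error in the common variance or in the diagonal of $\Theta$. Guarantees for methods of this kind should therefore be stated in terms of the distance to the true DAG, since feasibility and near-optimal residuals cannot be guaranteed efficiently.

Several questions remain. We have not optimized $k_0$, and we do not know the smallest Markov blanket size at which hardness appears. We also leave open the complexity for random DAGs, and that of the $\ell_1$ program when $\Theta$ is exact and $D$ is free.

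\appendix

\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:exact}}

Let $\Theta$ be the common value and let $s$ be a sink of $B^\star$. Then
\[
D^\star_{ss}=\Theta_{ss}=D_{ss}+\sum_lB_{sl}^2D_{ll}.
\]
Since $D_{ss}\ge D_{ss}^\star$, we get $D_{ss}=D^\star_{ss}$, and row $s$ of $B$ is zero. For $i\neq s$ it follows that $-B_{is}D_{ss}=\Theta_{is}=-B^\star_{is}D_{ss}$. So $B$ and $B^\star$ have the same column $s$. Subtract the rank-one term of this column from both decompositions and delete node $s$. The same hypotheses hold on the remaining nodes, and induction finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:bil}}

We reduce from ETR-INV. In this proof, subscripts denote coordinates and start at $0$. We may assume that every variable occurs in some equation.

Give each occurrence of a variable its own vector in $\R^2$. Join the occurrences of one variable in a path by the \emph{copy equation} $u_0u_1'-u_1u_0'=0$, which makes them proportional. To the first vector $u$ on the path, attach new vectors $t,t'\in\R^2$ and $w\in\R^3$ with the equations
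\begin{gather*}
t_0t_1'=t_1t_0',\qquad t_0w_1=t_1w_0,\qquad t_0'w_2=t_1'w_1,\\
u_1(2w_0+w_2)=u_0(w_0+2w_2).
\end{gather*}
For nonzero vectors, the first three hold exactly when $t'$ is proportional to $t$ and $w$ is proportional to $(t_0^2,t_0t_1,t_1^2)$. The fourth then says that $u_0\neq0$ and
\[
\frac{u_1}{u_0}=\frac{t_0^2+2t_1^2}{2t_0^2+t_1^2}.
\]
This ratio ranges over exactly $[1/2,2]$. We take it as the value of the variable.

Let $u,u',u''$ represent the occurrences of $x,y,z$ in an equation.
\begin{itemize}
\item For $xy=1$, use $u_1u_1'-u_0u_0'=0$.
\item For $x=1$, use a new scalar $w$ and $w(u_1-u_0)=0$.
\item For $x+y=z$, use a new $w\in\R^3$ and
\[
u_0w_1=u_1w_0,\qquad u'_0w_2=u_1'w_0,\qquad u_0''(w_1+w_2)=u_1''w_0 .
\]
The first two say that $w=w_0(1,x,y)$, so $w_0\neq0$. The third then says that $x+y=z$.
\end{itemize}
Every vector is in at most three equations, and no two vectors share more than one. The result is a bilinear system, and it is solvable exactly when the ETR-INV instance is.\qed

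\subsection{Proof of Lemma~\ref{lem:frame}}

Consider arbitrary variables $x_j=\sum_{t\in T_j}c_j(t)X_t$, and put $u_{ja}=c_j(v_{ja})$. The structural equations give
\begin{equation}\label{eq:expand}
x_j=\sum_{t\in T_j}c_j(t)\epsilon_t+\sum_m\ell_{jm}\,\epsilon_{h_m}.
\end{equation}
Here $\ell_{jm}=0$ unless $m$ involves $u_j$. For $m=\mu\,u_{ja}u_{kb}$ with $j<k$,
\begin{equation}\label{eq:ell}
\ell_{jm}=u_{ja}-c_j(y_m),\qquad\ell_{km}=\mu\,u_{kb}-c_k(y_m).
\end{equation}
For $j\neq k$, the set $T_j\cap T_k$ consists of the nodes $y_m$ with $m$ a monomial of $f_{jk}$. Hence
\begin{equation}\label{eq:ip}
\ip{x_j}{x_k}=\sum_{m\text{ in }f_{jk}}\big(c_j(y_m)c_k(y_m)+\ell_{jm}\ell_{km}\big),
\end{equation}
where the sum is empty if $j$ and $k$ are not adjacent.

In a frame, $x_{\{h_m\}}=\pm X_{h_m}=\pm\epsilon_{h_m}$. Orthogonality then forces every $\ell_{jm}$ to vanish, so the frame is flat. When all $\ell_{jm}$ vanish, \eqref{eq:ell} determines $c_j$ linearly from $u_j$. In that case $x_j\neq0$ if and only if $u_j\neq0$, and \eqref{eq:ip} becomes $\ip{x_j}{x_k}=f_{jk}(u_j,u_k)$. So a frame gives a solution of $F$.

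Conversely, given a solution, define $c_j$ by setting the quantities in \eqref{eq:ell} to zero. Normalize the resulting $x_j$ and add the variables $\epsilon_{h_m}$. This is a frame.\qed

\subsection{Proof of Lemma~\ref{lem:class}}

Each index occurs in at most twelve monomials. So the sets that carry cells have bounded size, and each node lies in boundedly many of them. The claims on dimension, computability, Markov blankets, weights and depth follow from the constructions.

The base model and the cells are bipartite. Every set that carries a cell is an independent set of the skeleton, and the children of an outside node within a cell are pairwise nonadjacent. No edge joins two different cells. Hence there is no triangle.

It remains to check Assumption~\ref{assp}. For $i\neq j$,
\[
\Theta_{ij}=-B^\star_{ij}-B^\star_{ji}+\sum_lB^\star_{il}B^\star_{jl}.
\]
Adjacent nodes have no common child, so their entry is nonzero. Suppose that $i$ and $j$ have a common child.
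\begin{itemize}
\item If it is a second-layer node, then $i=h_m$ and $j=h_{m'}$. Distinct monomials share at most one coordinate, and no cell is attached to two such sources. So the sum has exactly one nonzero term.
\item Otherwise all common children lie in cells. In $\Theta_F$, every edge into a cell has positive weight, so the sum is positive.
\item In $\Theta'_F$, two nodes of a common set $T$ give a positive sum of squares. The pairs $\{z_2,z_2'\}$ and $\{z_5,z_5'\}$ give $1$. A node $t\in T$ gives $-1$ with $z_1$ or $z_1'$, gives $2$ with $z_3$, and gives $-2$ with $z_5$ or $z_5'$. There are no other pairs.\qed
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:lambda}}

The cases $\lambda\ge1$ follow from Proposition~\ref{prop:exact} and Assumption~\ref{assp}. The problem in (a) and the complement of the problem in (b) are existential polynomial systems, so they lie in $\ER$. By Lemmas~\ref{lem:bil} and~\ref{lem:class}, both parts will follow once we show that
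\begin{equation}\label{eq:iff}
\cS_\lambda(\Theta_F)\neq\emptyset\quad\Longleftrightarrow\quad F\text{ is solvable}
\qquad\text{for every }\lambda\in(0,1).
\end{equation}
We prove the forward direction in a quantitative form, which is used again for Theorem~\ref{thm:gap}.

\begin{lemma}\label{lem:sound}
Let $\lambda\in(0,1)$ and $B\in E_{\Theta_F}$. There are variables $x_T\in\cL(T)$, $T\in\cT$, whose Gram matrix $G$ satisfies
\[
\fro{G-I}\le\frac{\|\Theta_F^{-1}\|}{1-\lambda}\,\fro{\Theta_F-\varphi(B,\lambda I)}.
\]
\end{lemma}

\begin{proof}
Put $\Sigma=\Theta_F^{-1}$ and $M=\sqrt\lambda\,\Sigma^{1/2}(I-B)$. Let $\Delta=\lambda\cov(\xi)-I=M^{\T}M-I$. Since $M$ is square, $M^{\T}M$ and $MM^{\T}$ have the same eigenvalues. Thus
\begin{align*}
\fro{\Delta}=\fro{MM^{\T}-I}&=\fro{\Sigma^{1/2}(\varphi(B,\lambda I)-\Theta_F)\Sigma^{1/2}}\\
&\le\|\Sigma\|\,\fro{\Theta_F-\varphi(B,\lambda I)}.
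\end{align*}

Consider the cells on the sets $T\in\cT$ of the first copy. The Markov blanket of a sink $s$ of such a cell is its set of parents. Hence
\[
\xi_s=\epsilon_s+\zeta_s,\qquad\zeta_s\in\cL(T\cup\{p_2,p_3\}).
\]
Each $\zeta_s$ is orthogonal to the noise of every sink. The variables $\sqrt{\lambda/(1-\lambda)}\,\zeta_s$ therefore have Gram matrix $I+\Delta_0/(1-\lambda)$, where $\Delta_0$ is a principal submatrix of $\Delta$.

In each cell choose a unit vector $\alpha_T\in\R^3$ such that $\sum_b\alpha_{T,b}\zeta_{s_b}$ has coefficient zero on $X_{p_2}$ and on $X_{p_3}$. This is possible because there are only two linear conditions. Put
\[
x_T=\sqrt{\frac{\lambda}{1-\lambda}}\sum_b\alpha_{T,b}\,\zeta_{s_b}\in\cL(T).
\]
Then $G=I+U^{\T}\Delta_0U/(1-\lambda)$, where $U$ is block diagonal with blocks $\alpha_T$. The columns of $U$ are orthonormal, so $\fro{G-I}\le\fro{\Delta}/(1-\lambda)$.
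\end{proof}

If $B\in\cS_\lambda(\Theta_F)$, this lemma gives a frame, and $F$ is solvable by Lemma~\ref{lem:frame}.

For the converse, suppose that $F$ is solvable. We construct a linear map $J$ on the span of all the variables that is orthogonal and skew-symmetric, and satisfies
\begin{equation}\label{eq:J}
J\epsilon_i\in\cL(\MB(i))\qquad\text{for every node }i.
\end{equation}
Recall that $i\notin\MB(i)$.

\paragraph{Definition of $J$.}
Use the same flat frame in both copies, with $x_{\{h\}}=\epsilon_h$. For a link set $T$, put $x_T=\epsilon_o=X_o$. For the cell on any set $T$, define
\[
g_{T,1}=x_T,\quad g_{T,2}=\epsilon_{p_2},\quad g_{T,3}=\epsilon_{p_3},\qquad
\psi_{T,a}=\sum_bR_{ab}\,\epsilon_{s_b}\quad(a=1,2,3).
\]
All these variables together are orthonormal. By flatness, the $x_{T_j}$ of the first copy lie in the span of the second-layer noises of that copy. Let $\cP$ be their orthogonal complement in that span, and let $\bar\cP$ be its image in the other copy. The whole space is the orthogonal sum of $\cP$, $\bar\cP$, and the span of the $g_{T,a}$ and $\psi_{T,a}$. Set
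\[
J\psi_{T,a}=g_{T,a},\qquad Jg_{T,a}=-\psi_{T,a},\qquad
J\pi=\bar\pi,\qquad J\bar\pi=-\pi\qquad(\pi\in\cP).
\]
This map is orthogonal and skew-symmetric.

\paragraph{Verification of \eqref{eq:J}.}
Expand $\psi_{T,a}$ in the variables $X$, using the equations of the cell. By \eqref{eq:WR},
\begin{equation}\label{eq:psi}
\begin{aligned}
\psi_{T,1}&\in\cL(\{s_1,s_2,s_3,p_2,p_3\}),\\
\psi_{T,2}&\in\cL(\{s_1,s_2,s_3,p_3\}\cup T),\\
\psi_{T,3}&\in\cL(\{s_1,s_2,s_3,p_2\}\cup T).
\end{aligned}
\end{equation}
By Assumption~\ref{assp}, $\MB(i)$ contains all parents, children and co-parents of $i$. There are four kinds of node.
\begin{itemize}
\item For a sink, $J\epsilon_{s_b}=\sum_aR_{ab}g_{T,a}$ is a combination of its parents.
\item For a source $p_a$, we have $J\epsilon_{p_a}=-\psi_{T,a}$, and \eqref{eq:psi} applies.
\item For a source $i$ of type $h$ or $o$, we have $\epsilon_i=x_T$ for a set $T\ni i$. So $J\epsilon_i=-\psi_{T,1}$, and \eqref{eq:psi} applies.
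\item Let $t$ be a second-layer node of the first copy. Flatness gives $\ip{\epsilon_t}{x_{T_j}}=c_{T_j}(t)$, so
\[
J\epsilon_t=\epsilon_{\bar t}-\sum_{j:\,t\in T_j}c_{T_j}(t)\big(x_{\bar T_j}+\psi_{T_j,1}\big).
\]
The terms $\psi_{T_j,1}$ are covered by \eqref{eq:psi}. The others involve only $\bar t$, the sets $\bar T_j$ with $t\in T_j$, and the nodes $\bar h$ with $h\to t$. Each of these nodes shares a link set with $t$, and so is a co-parent of $t$. The second copy is the same up to signs.
\end{itemize}

\paragraph{The decomposition.}
For $\tau\in\R$, let $\xi_i=\epsilon_i+\tau J\epsilon_i$. By \eqref{eq:J}, $\xi_i\in X_i+\cL(\MB(i))$. So the $\xi_i$ are the residual variables of a matrix $B(\tau)\in E_{\Theta_F}$, which is affine in $\tau$ and has $B(0)=B^\star$. Since $J$ is orthogonal and skew-symmetric, $\cov(\xi)=(1+\tau^2)I$. By \eqref{eq:resid}, $B(\tau)\in\cS_\lambda(\Theta_F)$ for $\lambda=1/(1+\tau^2)$. This proves \eqref{eq:iff}.\qed

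\subsection{Proof of Theorem~\ref{thm:free}}

Let $B_Z$ be the weight matrix of the eleven nodes of a long cell, and put
\[
A_Z=I-B_Z,\qquad\Gamma=A_ZA_Z^{\T}+\delta\,e_{z_6}e_{z_6}^{\T}.
\]
We first show that the perturbed cell cannot be decomposed on its own. The argument reduces to factors whose columns are supported on cliques, a type of factorization studied by \citet{dy}.

\begin{lemma}\label{lem:gamma}
For every $\delta>0$, $\cS(\Gamma)=\emptyset$.
\end{lemma}

\begin{proof}
The graph of $\Gamma$ is the skeleton of the cell together with the edges $z_2z_2'$ and $z_5z_5'$. It has no cycle of length four. It has ten maximal cliques, which are edge-disjoint: eight single edges and the triangles $\{z_2,z_2',z_3\}$ and $\{z_5,z_5',z_6\}$.

Suppose that $(B,D)\in\cS(\Gamma)$, and let $A=(I-B)D^{1/2}$. For nonadjacent $i\neq j$, the sum $0=\Gamma_{ij}=\sum_lA_{il}A_{jl}$ runs over common neighbors, of which there is at most one. So every term vanishes, and each column of $A$ is supported on a clique.

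A column with at least two nonzero entries belongs to exactly one maximal clique, and each maximal clique needs such a column. There are eleven columns, so exactly one is extra. It is either a second column in some clique or has a single nonzero entry.

If a triangle has only one column, the three off-diagonal entries of $\Gamma$ on it, namely $1,-1,-1$, force that column to be $\pm(-1,-1,1)$. Since $\Gamma_{z_6z_6}=1+\delta$, the extra column must be supported within $\{z_5,z_5',z_6\}$.

The first triangle therefore has one column, which contributes $1$ to $\Gamma_{z_2z_2}=2$. The column of the edge $z_1z_2$ must supply the rest, so its entry at $z_2$ is $\pm1$. Its entry at $z_1$ is then $\mp1$, because $\Gamma_{z_1z_2}=-1$. Since $\Gamma_{z_1z_1}=2$, the same reasoning shows that the column of $z_0z_1$ has entries of magnitude one. By symmetry, so does the column of $z_0z_1'$. This gives $\Gamma_{z_0z_0}=2$, whereas its actual value is $3$.
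\end{proof}

Membership in $\ER$ is again immediate. Let $\widetilde\Theta=\Theta_F'+\delta\sum_{s\in S}e_se_s^{\T}$. It suffices to show that $\cS(\widetilde\Theta)\neq\emptyset$ exactly when a frame exists.

Let $X$ now be Gaussian with inverse covariance $\widetilde\Theta$. For the cell on $T$, define the vector $\eta_T$ by
\[
\eta_{T,z}=X_z-\theta_z\sum_{t\in T}X_t\qquad(z\in Z).
\]
The recursion for $\theta$ and the value $\theta_{z_6}=0$ give
\begin{equation}\label{eq:eta}
(A_Z^{\T}\eta_T)_z=X_z-\sum_kB^\star_{kz}X_k,\qquad\eta_{T,z_6}=X_{z_6}.
\end{equation}
So $X^{\T}\widetilde\Theta X$ equals the quadratic form of the base model plus $\sum_T\eta_T^{\T}\Gamma\eta_T$. It follows that the base variables keep their original law. The vectors $\eta_T$ have covariance $\Gamma^{-1}$ and are independent of each other and of the base. Also, $\widetilde\Theta_{ZZ}=\Gamma$, each $T$ is a clique of the support, and $T\subseteq\MB(z)\subseteq T\cup Z$ for every $z\in Z$.

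\paragraph{From a decomposition to a frame.}
Let $(B,D)\in\cS(\widetilde\Theta)$. For $z$ in the cell on $T$, we can write
\[
\xi_z=\big((I-B_{ZZ})^{\T}\eta_T\big)_z+\zeta_z,\qquad\zeta_z\in\cL(T).
\]
If every $\zeta_z$ in this cell were zero, \eqref{eq:resid} would give $(B_{ZZ},D_{ZZ})\in\cS(\Gamma)$, contradicting Lemma~\ref{lem:gamma}. Choose a nonzero $\zeta_z$ in each cell and normalize it to get $x_T$. For $z$ and $z'$ in different cells, independence gives $\ip{\zeta_z}{\zeta_{z'}}=\ip{\xi_z}{\xi_{z'}}=0$. So the $x_T$ form a frame.

\paragraph{From a frame to a decomposition.}
Let $(x_T)$ be a frame, which is flat by Lemma~\ref{lem:frame}. The $11\times12$ matrix $N=[A_Z,\ \sqrt\delta\,e_{z_6}]$ satisfies $NN^{\T}=\Gamma$. Index its last column by $*$. Since $A_Z$ is invertible, the kernel of $N$ is spanned by a unit vector $\nu$ with $\nu_*>0$. Define
\[
q_T=N^{\T}\eta_T+\nu\,x_T .
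\]
Its covariance is $N^{\T}(NN^{\T})^{-1}N+\nu\nu^{\T}=I$, and the vectors $q_T$ of different cells are uncorrelated.

For $z\in Z$, take $\xi_z=q_{T,z}$. By \eqref{eq:eta}, this lies in $X_z+\cL(\MB(z))$. The unused coordinate is $q_{T,*}=\sqrt\delta\,X_{z_6}+\nu_*x_T$.

On the span of the base variables, consider the isometry that sends each $x_T$ to $q_{T,*}$ and fixes the orthogonal complement of the frame. Its range is orthogonal to every $\xi_z$. By flatness, it sends the noise $\epsilon_t$ of a base node $t$ to
\[
\tilde\xi_t=\epsilon_t+\sum_{T\ni t}c_T(t)\,(q_{T,*}-x_T)\in\cL(\{t\}\cup\MB(t)).
\]
Bessel's inequality gives $\sum_Tc_T(t)^2\le1$. So the coefficient of $X_t$ in $\tilde\xi_t$ is
\[
1-(1-\nu_*)\sum_Tc_T(t)^2\ge\nu_*>0 .
\]
Divide $\tilde\xi_t$ by this coefficient to get $\xi_t$. All the variables $\xi_i$ are pairwise orthogonal and lie in $X_i+\cL(\MB(i))$, so $\cS(\widetilde\Theta)\neq\emptyset$.\qed

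\subsection{Proofs of Theorem~\ref{thm:gap} and Corollary~\ref{cor:alm}}\label{app:gap}

\paragraph{Encoding a formula.}
Given a 3SAT formula, assign a vector $u=(u_0,u_1)$ to each occurrence of a variable. Add spare vectors if needed, so that each variable has at least three. Arrange the vectors of one variable in a cycle. Put copy equations on all edges but one, and the equation $u_0u_1'=0$ on the last edge. These equations hold exactly when all the vectors lie on the same coordinate axis. Axis $1$ means true and axis $0$ means false.

Give each clause a vector $w\in\R^3$. If $u$ represents its $a$-th literal, impose $w_au_0=0$ for a positive literal and $w_au_1=0$ for a negative one. A nonzero $w$ exists exactly when some literal is true. This bilinear system $F$ has linear size, and it is solvable exactly when the formula is satisfiable. Take $\Theta=\Theta_F$. Part (a) follows from \eqref{eq:iff}.

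\paragraph{Rounding an approximate frame.}
Now let every variable have five occurrences. Given $B\in E_\Theta$, take the variables $x_T$ and the Gram matrix $G$ of Lemma~\ref{lem:sound}. Let $\sigma>0$ be a small absolute constant. The implied constants below do not depend on $\sigma$.

Call a set $T$ \emph{bad} if its row of $G-I$ has an entry of magnitude above $\sigma$. There are at most $\fro{G-I}^2/\sigma^2$ bad sets. Call an index $j$ \emph{good} if $T_j$ is not bad and no set $\{h_m\}$ with $m$ involving $u_j$ is bad.

Use the notation of \eqref{eq:expand}, and let $j$ be good. For $m$ involving $u_j$, the variable $x_{\{h_m\}}$ is a multiple of $\epsilon_{h_m}$ with variance at least $1-\sigma$. Hence $|\ell_{jm}|\le2\sigma$. By \eqref{eq:expand} and \eqref{eq:ell}, we have $\|c_j\|^2\le1+\sigma$ and
\[
1-\sigma\le\ip{x_j}{x_j}\le\|u_j\|^2+12\big(2\|u_j\|+2\sigma\big)^2+48\sigma^2 .
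\]
So $\|u_j\|\ge1/8$ when $\sigma$ is small. For adjacent good indices, \eqref{eq:ell} and \eqref{eq:ip} give
\[
f_{jk}(u_j,u_k)=\ip{x_j}{x_k}+O(\sigma)=O(\sigma).
\]
Normalize each good $u_j$ to unit length. Every equation between good indices still holds up to $O(\sigma)$.

Suppose that all five indices of a variable are good. Their vectors then agree up to sign and an error $O(\sigma)$, and the product of their two coordinates is $O(\sigma)$. So they are all within $O(\sigma)$ of one axis. Assign the corresponding truth value, and assign the other variables arbitrarily.

Consider a clause whose own index is good, and whose variables have only good indices. Some coordinate of its vector has $|w_a|\ge1/\sqrt3$. The coordinate that multiplies $w_a$ is then $O(\sigma)$, so the $a$-th literal is true when $\sigma$ is small enough.

A bad set affects at most two indices, and an index affects at most five clauses. The assignment therefore violates at most $10\fro{G-I}^2/\sigma^2$ clauses. If the formula is far from satisfiable, this forces $\fro{G-I}\ge c\sqrt d$. Since $\|\Theta^{-1}\|\le C$, Lemma~\ref{lem:sound} gives part (b).\qed

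\paragraph{The penalized objective.}
For a satisfiable formula, take $B\in\cS_\lambda(\Theta)$. Taking traces gives $\lambda\fro{I-B}^2=\operatorname{tr}\Theta\le Cd$. As $\lambda\ge1/2$ and $B$ has at most $k_0d$ nonzero entries, $\sum_{i,j}|B_{ij}|\le Cd$. So the minimum in Corollary~\ref{cor:alm} is at most $Cd$. For a formula far from satisfiable, it is at least $c\rho(1-\lambda)^2d$. The corollary follows.\qed

\subsection{Proof of Theorem~\ref{thm:samples}}

Let $A=I-B^\star$. Write the empirical covariance of the noise $\epsilon=A^{\T}X$ as $I+V$. The inverse of the empirical covariance of $X$ is then $A(I+V)^{-1}A^{\T}$.

For $n\ge d$ standard Gaussian vectors, $\|V\|\le C\sqrt{d/n}$ with probability at least $1-2e^{-d}$ \citep[Theorem~4.6.1]{vershynin}. On this event, since $n\ge d^2$ and $d$ is large,
\begin{equation}\label{eq:wishart}
A(I+V)^{-1}A^{\T}=\Theta-AVA^{\T}+H,\qquad\|H\|\le Cd/n\le C/\sqrt n .
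\end{equation}
Every entry is within $C/\sqrt d$ of the corresponding entry of $\Theta$, and the entries of $\Theta$ are multiples of $1/4$. So thresholding at $1/8$ recovers the support exactly.

Each entry $(AVA^{\T})_{ij}$ has mean zero and variance $(\Theta_{ii}\Theta_{jj}+\Theta_{ij}^2)/n\le C/n$. The support has $O(d)$ entries, and $\fro{H}\le\sqrt d\,\|H\|$. By Markov's inequality, with probability at least $0.95$,
\begin{equation}\label{eq:froerr}
\fro{\widehat\Theta-\Theta}\le C\sqrt{d/n}.
\end{equation}

For a sink $s$, row $s$ of $A$ is $e_s^{\T}$. So \eqref{eq:wishart} gives $\widehat\Theta_{ss}\le1-V_{ss}+C/\sqrt n$. The variables $V_{ss}$ are independent, each distributed as $(\chi^2_n-n)/n$. Let $\Phi$ be the standard normal distribution function. By the Berry--Esseen theorem, for large $d$,
\[
\Pr\Big[V_{ss}\ge\sqrt{(2\log d)/n}\Big]\ge1-\Phi\big(\sqrt{\log d}\big)-C/\sqrt n\ge d^{-2/3}.
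\]
Every node is a sink or a parent of a sink, so there are at least $cd$ sinks. With probability tending to one, some sink satisfies this inequality, and then
\begin{equation}\label{eq:lamerr}
0<\hat\lambda\le1-\sqrt{(\log d)/n}.
\end{equation}

Theorem~\ref{thm:gap} holds for all $\lambda\in(0,1)$ at once, so it applies to $\hat\lambda$. Combine it with \eqref{eq:lip}, \eqref{eq:froerr} and \eqref{eq:lamerr}. A satisfiable formula gives $r(\widehat\Theta,\hat\lambda)\le C\sqrt{d/n}$. A formula far from satisfiable gives
\[
r(\widehat\Theta,\hat\lambda)\ge c\sqrt{(d\log d)/n}-C\sqrt{d/n}.
\]
For large $d$, these are the two stated bounds.

Rounding the observations to precision $n^{-2}$ changes the empirical covariance and its inverse by $O(\sqrt d/n^2)$ in operator norm, which can be absorbed into $H$. Such rounded samples can be generated in polynomial time, up to total variation distance $0.01$.

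Now suppose that an algorithm as in the statement exists, with $c'<c/(2C)$ for the constants in the two stated bounds. Given a formula, generate the samples, run the algorithm, and compute the residual of its output. Comparing this residual with $\frac34c\sqrt{(d\log d)/n}$ decides Gap-3SAT-5 with probability above $3/4$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.\qed

\begin{thebibliography}{99}

\bibitem[Abrahamsen et~al.(2022)]{aam}
M.~Abrahamsen, A.~Adamaszek, and T.~Miltzow. The art gallery problem is $\ER$-complete. \emph{Journal of the ACM}, 69(1), 2022.

\bibitem[Chen et~al.(2019)]{chen}
W.~Chen, M.~Drton, and Y.~S. Wang. On causal discovery with an equal-variance assumption. \emph{Biometrika}, 106(4), 2019.

\bibitem[Chickering et~al.(2004)]{chm}
D.~M. Chickering, D.~Heckerman, and C.~Meek. Large-sample learning of Bayesian networks is NP-hard. \emph{Journal of Machine Learning Research}, 5, 2004.

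\bibitem[Dong et~al.(2022)]{dong}
S.~Dong, K.~Uemura, A.~Fujii, S.~Chang, Y.~Koyanagi, K.~Maruhashi, and M.~Sebag. Learning large causal structures from inverse covariance matrix via sparse matrix decomposition. arXiv:2211.14221, 2022.

\bibitem[D\"orfler et~al.(2024)]{dorfler}
J.~D\"orfler, B.~van~der Zander, M.~Bl\"aser, and M.~Li\'skiewicz. On the complexity of identification in linear structural causal models. arXiv:2407.12528, 2024.

\bibitem[Drton et~al.(2023)]{dhw}
M.~Drton, B.~Hollering, and J.~Wu. Identifiability of homoscedastic linear structural equation models using algebraic matroids. arXiv:2308.01821, 2023.

\bibitem[Drton and Yu(2010)]{dy}
M.~Drton and J.~Yu. On a parametrization of positive semidefinite matrices with zeros. arXiv:1001.3195, 2010.

\bibitem[Feige(1998)]{feige}
U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4), 1998.

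\bibitem[Ghassami et~al.(2020)]{ghassami}
A.~Ghassami, A.~Yang, N.~Kiyavash, and K.~Zhang. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. In \emph{ICML}, 2020.

\bibitem[Ghoshal and Honorio(2018)]{gh}
A.~Ghoshal and J.~Honorio. Learning linear structural equation models in polynomial time and sample complexity. In \emph{AISTATS}, 2018.

\bibitem[Hillar and Lim(2013)]{hillar}
C.~J. Hillar and L.-H. Lim. Most tensor problems are NP-hard. \emph{Journal of the ACM}, 60(6), 2013.

\bibitem[H\"utter and Rigollet(2019)]{hutter}
J.-C. H\"utter and P.~Rigollet. Estimation rates for sparse linear cyclic causal models. arXiv:1906.03371, 2019.

\bibitem[Impagliazzo et~al.(2001)]{ipz}
R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63(4), 2001.

\bibitem[Jin et~al.(2024)]{jin}
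K.~Jin, I.~Ng, K.~Zhang, and B.~Huang. Revisiting differentiable structure learning: Inconsistency of $\ell_1$ penalty and beyond. arXiv:2410.18396, 2024.

\bibitem[Loh and B\"uhlmann(2014)]{loh}
P.-L. Loh and P.~B\"uhlmann. High-dimensional learning of linear causal networks via inverse covariance estimation. \emph{Journal of Machine Learning Research}, 15, 2014.

\bibitem[Ng et~al.(2020)]{golem}
I.~Ng, A.~Ghassami, and K.~Zhang. On the role of sparsity and DAG constraints for learning linear DAGs. In \emph{NeurIPS}, 2020.

\bibitem[Peters and B\"uhlmann(2014)]{peters}
J.~Peters and P.~B\"uhlmann. Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika}, 101(1), 2014.

\bibitem[Renegar(1992)]{renegar}
J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part~I. \emph{Journal of Symbolic Computation}, 13(3), 1992.

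\bibitem[Schaefer and \v{S}tefankovi\v{c}(2017)]{schaefer}
M.~Schaefer and D.~\v{S}tefankovi\v{c}. Fixed points, Nash equilibria, and the existential theory of the reals. \emph{Theory of Computing Systems}, 60(2), 2017.

\bibitem[Tun\c{c}el et~al.(2022)]{tuncel}
L.~Tun\c{c}el, S.~A. Vavasis, and J.~Xu. Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678, 2022.

\bibitem[Varando(2020)]{varando}
G.~Varando. Learning DAGs without imposing acyclicity. arXiv:2006.03005, 2020.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Yannakakis(1981)]{yannakakis}
M.~Yannakakis. Computing the minimum fill-in is NP-complete. \emph{SIAM Journal on Algebraic and Discrete Methods}, 2(1), 1981.

\bibitem[Zheng et~al.(2018)]{notears}
X.~Zheng, B.~Aragam, P.~Ravikumar, and E.~P. Xing. DAGs with NO TEARS: Continuous optimization for structure learning. In \emph{NeurIPS}, 2018.

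\end{thebibliography}

\end{document}
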